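# A Multistage Exterior Penalty for Linear Programs and 1-Norm Support Vector Machines, with an Explicit Exact Parameter for Randomly Perturbed Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian (2006) obtained an exact solution of a linear program from one unconstrained minimization of a convex differentiable function of the dual variables, provided that a parameter lies below an unspecified threshold. We make his function the case $T=1$ of a family of convex differentiable piecewise-quadratic functions of $T$ copies of the dual variables. For every solvable linear program, each member of the family is exact whenever his is.

Our main result allows arbitrary real constraints and assumes Gaussian or uniform noise in the cost alone, together with a bound on the norm of the solution. Once $T$ reaches the binary logarithm of the number of edges of the feasible set, a single minimization is exact with high probability at an explicit parameter. The reciprocal of this parameter is polynomial in the dimension, the matrix and solution norms, and the reciprocals of the noise level and failure probability. In the same model, the original function can require an exponentially small parameter. The same examples show that our trade-off between $T$ and the parameter is sharp to within a polynomial factor, for $T$ up to a fixed fraction of the dimension. We give a priori parameters for 1-norm classification and kernel approximation with bounded data and slightly randomized objective weights.

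## 1. Introduction

Training a 1-norm support vector machine (SVM) amounts to solving a linear program (LP). Mangasarian (2006, Proposition 1) showed that any solvable LP can be solved by minimizing the quadratic exterior penalty function of its dual once. There is an $\bar\epsilon>0$ such that, for each penalty parameter $\epsilon\le\bar\epsilon$, every minimizer yields the exact least-norm primal solution. That result gives no value for $\bar\epsilon$. The value matters, because the primal solution is recovered by dividing by $\epsilon$.

The threshold is determined by a multiplier of an auxiliary problem (Mangasarian and Meyer, 1979; Friedlander and Tseng, 2007). For polytopes, González-Sanz and Nutz (2025) express it exactly through a maximum over the vertices. Both descriptions involve the solution. Bounds available in advance were obtained for Gaussian costs by Friedlander et al. (2025). Their polynomial bound needs a membership condition, satisfied for instance by polytopes inscribed in a sphere about the origin, and their general bound is a sum over all edges. Friedlander (2026) gives sharper bounds for 0/1 polytopes with an arbitrary mean cost. The parameter can be avoided by a primal-dual merit function (Otemissov and Abdikarimova, 2025), but then every primal variable becomes an unknown. Our aim is a polynomial guarantee for all polyhedra that uses dual unknowns only. As we shall prove, this requires changing the penalty function.

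Section 2 introduces a $T$-stage penalty function, in which the plus function is replaced by the residual of an isotonic regression. Proposition 2 contains Mangasarian's result and multiplies the classical sufficient bound on $\epsilon$ by at least $T(T+1)/2$, for every solvable LP. Proposition 4 is the main result. Suppose that the $N$ cost coefficients carry independent Gaussian noise of standard deviation $\sigma$. Then, outside an event of probability $\delta$, a solution of norm at most $R$ is recovered exactly whenever

$$\epsilon\le\frac{\delta\,\sigma}{16\sqrt N\,\kappa\,R\;\mathcal N^{1/T}}.$$

Here $\mathcal N$ bounds the number of edges, and $\kappa$ is a matrix norm that equals 1 for an LP in standard form. For $T\ge\log_2\mathcal N$ this is the order obtained by Friedlander et al. (2025), now with no condition on the polyhedron. Sections 3 and 4 treat classification and kernel approximation. Section 5 shows that the factor $\mathcal N^{1/T}$ is needed, so that the gain over $T=1$ can be exponential.

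Several ideas come from elsewhere. The primal counterpart of our function minimizes jointly what the proximal point method minimizes step by step, and finite termination of that method is classical (Polyak and Tretyakov, 1972; Ferris, 1991). Replacing a sequence of steps by one minimization over trajectories appears in Mielke and Ortiz (2008). Proposition 2(b) is a turnpike estimate in the spirit of Damm et al. (2014) and Gugat et al. (2021). The first step in the proof of Proposition 4 is a polyhedral form of the Alexandrov-Bakelman-Pucci contact argument (Caffarelli and Cabré, 1995), with translated regions measured as in Friedlander et al. (2025) and Friedlander (2026). Section 5 uses the reflection description of regular polygons of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

Our notation is as follows. A prime denotes transposition, $e$ is a vector of ones, and $a_+$ is the componentwise positive part of $a$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. An edge of a polyhedron is a one-dimensional face, possibly of infinite length. Parallel edges are said to have the same direction.

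## 2. Linear Programs as Exact Multistage Minimization Problems

Consider the linear program

$$\min_{(x,y)\in\mathbb R^{n+\ell}}\ c'x+d'y\quad\text{s.t.}\quad Ax+By\ge b,\quad Ex+Gy=h,\quad x\ge0,\tag{1}$$

with $b\in\mathbb R^m$ and $h\in\mathbb R^k$. Put $N=n+\ell$, introduce the slack $s=Ax+By-b$, and write

$$z=(x,y,s),\qquad g=(c,d,0),\qquad r=(b,h),\qquad H=\begin{pmatrix}A&B&-I\\E&G&0\end{pmatrix}.$$

Then (1) minimizes $g'z$ over $Z=\{z: Hz=r,\ x\ge0,\ s\ge0\}$. We denote the solution set by $Z^*$. On $Z$ we have $\|z\|^2=\|x\|^2+\|y\|^2+\|Ax+By-b\|^2$, which is the quantity minimized over $Z^*$ in Mangasarian (2006).

Fix an integer $T\ge1$, and let $P_C$ be the projection onto the cone

$$C=\{a\in\mathbb R^T:\ a_1+\dots+a_t\ge0,\ \ t=1,\dots,T\}.$$

The polar cone is $\{a: a_1\le\dots\le a_T\le0\}$. Hence $P_C(a)$ is the residual of the best nondecreasing nonpositive least-squares fit to $a$. It can be computed in $O(T)$ operations by pooling adjacent violators and truncating the fit at zero (Barlow et al., 1972).

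For a matrix $W$ with $T$ columns and one row for each component of $z$, let $\Pi(W)$ apply $P_C$ to the rows belonging to $x$ and $s$, leaving the other rows unchanged. Thus $\Pi$ projects onto the polyhedral cone $\mathcal C$ of matrices whose $x$-rows and $s$-rows lie in $C$.

The unknown is $\lambda=(\lambda^1,\dots,\lambda^T)$, with $\lambda^t=(u^t,v^t)\in\mathbb R^{m+k}$. Let $W(\lambda)$ have the columns $H'\lambda^t-(T+1-t)g$. The **$T$-stage penalty problem** is

$$\min_{\lambda\in\mathbb R^{T(m+k)}}\ f_T(\lambda):=-\epsilon\,r'\lambda^1+\tfrac12\|\Pi(W(\lambda))\|_F^2,\tag{2}$$

and the primal point **generated** by $\lambda$ is

$$z(\lambda):=\tfrac1\epsilon\,\Pi(W(\lambda))\,e.\tag{3}$$

When $T=1$ we have $P_C(a)=a_+$, so that

$$f_1(u,v)=-\epsilon(b'u+h'v)+\tfrac12\big(\|(A'u+E'v-c)_+\|^2+\|B'u+G'v-d\|^2+\|(-u)_+\|^2\big).$$

This is the function of Mangasarian (2006), and (3) is then his recovery formula. We first identify the generated point for general $T$.

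**Proposition 1 (The Primal Trajectory)** *Let $Z\neq\emptyset$ and $\epsilon>0$. The function $f_T$ is convex and piecewise quadratic, has a gradient with Lipschitz constant $\|H\|^2$, and attains its minimum. Every minimizer generates the last point $z^T$ of the unique solution of*

$$\min_{z^1,\dots,z^T\in Z}\ \sum_{t=1}^T\Big(g'z^t+\frac\epsilon2\|z^t-z^{t-1}\|^2\Big),\qquad z^0:=0.\tag{4}$$

*Moreover, every $\lambda$ satisfies*

$$\|z(\lambda)-z^T\|\le\tfrac1\epsilon\sqrt{2T\,(f_T(\lambda)-\min f_T)}.\tag{5}$$

**Proof** The function $F(W)=\frac12\|\Pi(W)\|_F^2$ is half the squared distance from $W$ to the polar of $\mathcal C$. It is therefore convex, and its gradient $\Pi(W)$ is piecewise linear and nonexpansive. This gives the stated regularity of $f_T$.

Let $\Delta$ have the columns $\Delta^t=z^t-z^{t-1}$. Problem (4) becomes

$$\min_{\Delta\in\mathcal C}\ \sum_{t=1}^T(T+1-t)\,g'\Delta^t+\frac\epsilon2\|\Delta\|_F^2\quad\text{s.t.}\quad H\Delta^1=r,\quad H\Delta^t=0\ \ (t\ge2).\tag{6}$$

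This quadratic program is feasible and strongly convex, so it has a unique solution and has Lagrange multipliers for the equations. Its Lagrangian is

$$r'\lambda^1-\langle W(\lambda),\Delta\rangle+\tfrac\epsilon2\|\Delta\|_F^2,$$

whose unique minimizer over $\mathcal C$ is $\Delta(\lambda)=\Pi(W(\lambda))/\epsilon$.

The blocks of $\nabla f_T(\lambda)$ are $\epsilon(H\Delta^1(\lambda)-r)$ and $\epsilon H\Delta^t(\lambda)$ for $t\ge2$. Hence $\lambda$ minimizes $f_T$ exactly when $\Delta(\lambda)$ is feasible for (6). Any multiplier vector has this property, so the minimum is attained. Whenever $\Delta(\lambda)$ is feasible it solves (6), because it minimizes the Lagrangian. In that case $z(\lambda)=\Delta(\lambda)e=z^T$.

Finally, let $\lambda^*$ be a minimizer and write $W=W(\lambda)$, $W^*=W(\lambda^*)$. Since $\nabla f_T(\lambda^*)=0$,

$$f_T(\lambda)-f_T(\lambda^*)=F(W)-F(W^*)-\langle\Pi(W^*),W-W^*\rangle\ge\tfrac12\|\Pi(W)-\Pi(W^*)\|_F^2.$$

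The inequality holds for any convex function with a nonexpansive gradient (Nesterov, 2004, Theorem 2.1.5). Together with $\|e\|=\sqrt T$, it gives (5). □

We call (2) **exact** if $z^T\in Z^*$. Put $z^{T+1}:=z^T$ and $\ddot z^t:=z^{t+1}-2z^t+z^{t-1}$. Optimality of (4) with respect to one block says that

$$z^t\ \text{ minimizes }\ (g-\epsilon\ddot z^t)'z\ \text{ over }z\in Z,\qquad t=1,\dots,T.\tag{7}$$

Both our upper and our lower bounds start from this condition.

**Proposition 2 (Exactness for Every Solvable Program)** *Let (1) be solvable, let $z^*$ be its least-norm solution, and let $R\ge\|z^*\|$.*

*(a) If (2) is exact for $T=1$, then for the same $\epsilon$ and every $T$ its minimizers generate $z^*$.*

*(b) Let $\rho>0$ and $\mu\ge0$ satisfy*

$$g'(z-z^*)\ge\max\{\rho\,\mathrm{dist}(z,Z^*),\ \mu\,\mathrm{dist}(z,Z^*)^2\}\tag{8}$$

*for all $z\in Z$ with $\mathrm{dist}(z,Z^*)\le R$. Define $\chi\ge1$ by $\chi+1/\chi=2+\mu/\epsilon$. Then (2) is exact whenever*

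$$\epsilon R\le\rho\,\max\Big\{\frac{T(T+1)}2,\ \chi^{T-1}\Big\}.\tag{9}$$

**Proof** (a) If the minimizer of $g'z+\frac\epsilon2\|z\|^2$ over $Z$ lies in $Z^*$, it equals $z^*$. The constant trajectory $z^t=z^*$ then minimizes each summand of (4) separately.

(b) Put $\alpha_t=\mathrm{dist}(z^t,Z^*)$. Suppose that $1\le t\le T$ and $\alpha_t>0$, and let $\hat z$ be the point of $Z^*$ nearest to $z^t$. The vector $\omega=(z^t-\hat z)/\alpha_t$ is a subgradient at $z^t$ of the convex function $\mathrm{dist}(\cdot,Z^*)$. Comparing $z^t$ with $\hat z$ in (7) gives

$$0\le g'(z^t-z^*)\le\epsilon\,\alpha_t\,\omega'\ddot z^t\le\epsilon\,\alpha_t(\alpha_{t+1}-2\alpha_t+\alpha_{t-1}).\tag{10}$$

The second difference on the right is also nonnegative when $\alpha_t=0$. Since $\alpha_{T+1}=\alpha_T$, it follows that $\alpha_T\le\dots\le\alpha_0\le R$.

Assume now that $\alpha_T>0$. Then all the $\alpha_t$ are positive, and (8) and (10) give

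$$\alpha_{t+1}-2\alpha_t+\alpha_{t-1}\ge\max\{\rho,\mu\alpha_t\}/\epsilon,\qquad t=1,\dots,T.\tag{11}$$

The first term of the maximum yields $\alpha_{t-1}-\alpha_t\ge(T+1-t)\rho/\epsilon$. Summing over $t$, we obtain

$$R>\alpha_0-\alpha_T\ge\frac{T(T+1)}2\,\frac\rho\epsilon.$$

The second term yields $\alpha_{t-1}-\alpha_t/\chi\ge\chi(\alpha_t-\alpha_{t+1}/\chi)$. Consequently

$$R>\alpha_0-\alpha_1/\chi\ge\chi^{T-1}(\alpha_{T-1}-\alpha_T/\chi)\ge\chi^{T-1}\rho/\epsilon.$$

These two strict inequalities contradict (9). Hence $\alpha_T=0$. □

By the error bound of Hoffman (1952), every solvable LP satisfies (8) with some $\rho>0$ and $\mu=0$. For $T=1$, Proposition 2 therefore gives Mangasarian's result, with the classical sufficient condition $\epsilon\le\rho/R$.

The term $\chi^{T-1}$ is useful when $\mu$ is much larger than $\rho/R$. We shall see that $\mu$ is not small for most costs, whatever the polyhedron, even though $\rho$ may be exponentially small.

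Call a probability density $\psi$ on $\mathbb R^N$ **$\phi$-spread** if for each $\beta>0$ there is a measurable $\psi_\beta\ge0$ such that

$$\psi_\beta(\xi)\le\psi(\xi+w)\ \text{ for all }\xi\text{ and all }\|w\|\le\beta,\qquad\int\psi_\beta\ge1-\phi\beta.$$

The uniform density on any cube of side $\sigma$ is $(2N/\sigma)$-spread: restrict it to the concentric cube of side $(\sigma-2\beta)_+$.

The Gaussian density with any mean $\xi^0$ and covariance $\sigma^2I$ is $(2\sqrt N/\sigma)$-spread. Indeed, take

$$\psi_\beta(\xi)=\psi(\xi)\exp\big(-\beta\|\xi-\xi^0\|/\sigma^2-\beta^2/(2\sigma^2)\big).$$

Its integral is at least $1-\beta\sqrt N/\sigma-\beta^2/(2\sigma^2)$. This suffices for $\beta\le\sigma$, and the requirement is trivial for $\beta>\sigma$.

**Lemma 3 (Piecewise Translations)** *Let $\xi$ have a $\phi$-spread density. Let $\Omega\subseteq\mathbb R^N$ be partitioned into finitely many measurable sets $\Omega_j$, and let $\|w^j\|\le\beta$. If the sets $\Omega_j+w^j$ are pairwise disjoint subsets of $\Omega$, then*

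$$\Pr\Big[\xi\in\Omega\setminus\bigcup_j(\Omega_j+w^j)\Big]\le\phi\beta.$$

*In particular, $\Pr[\,|a'\xi|<\beta/2\,]\le\phi\beta$ for every unit vector $a$.*

**Proof** The probability equals

$$\int_\Omega\psi-\sum_j\int_{\Omega_j}\psi(\xi+w^j)\,d\xi\le\int_\Omega(\psi-\psi_\beta)\le\phi\beta,$$

where the last step uses $\psi_\beta\le\psi$. For the second claim, translate the halfspace $\{\xi:a'\xi>-\beta/2\}$ by $\beta a$. □

Two constants of the constraints enter the main result. The first is

$$\kappa:=\|J\|=\sqrt{1+\|(A\ \ B)\|^2},\qquad J:=\begin{pmatrix}I&0\\0&I\\A&B\end{pmatrix}.$$

For the second, given $R>0$, call a number $\mathcal N\ge1$ **admissible** if the edges of $Z$ shorter than $R/\mathcal N$ have at most $\mathcal N$ distinct directions.

Any $\mathcal N\ge1$ that bounds the number of edges is admissible. An edge is determined by the set of components of $(x,s)$ that are positive in its relative interior. This set has at most $m+k+1$ elements, because $H$ has $m+k$ rows. Hence

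$$\mathcal N=\min\{2^{m+n},\ (m+n+1)^{m+k+1}\}\tag{12}$$

is always admissible. If the vertices of $Z$ have integer $(x,y)$, then $\mathcal N=\max\{1,R\}$ is admissible too.

**Proposition 4 (Exact Solution at an Explicit Parameter)** *Fix arbitrary real $A,B,E,G,b,h$, numbers $R>0$ and $\delta\in(0,1)$, and an admissible $\mathcal N$. Let the cost $(c,d)$ have a $\phi$-spread density. With probability at least $1-\delta$ the following holds. If (1) has a solution $z^*$ with $\|z^*\|\le R$, then $z^*$ is its only solution, and every minimizer of (2) generates $z^*$, for all $T\ge1$ and all*

$$0<\epsilon\le\frac{\delta}{8\,\phi\,\kappa\,R\;\mathcal N^{1/T}}.\tag{13}$$

*In particular, $\epsilon\le\delta/(16\phi\kappa R)$ suffices when $T\ge\log_2\mathcal N$.*

**Proof** Put

$$\mu=\frac{\delta}{8\phi\kappa R},\qquad\rho=\frac{\mu R}{\mathcal N}.$$

We exclude two sets of costs and verify (8) for all others. A bar will denote the $(x,y)$ part of a vector. The difference of any two points of $Z$ is $J$ times the difference of their barred parts.

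*Step 1: quadratic growth.* Choose a polytope that contains the ball of radius $2R$ about the origin and lies in the ball of radius $3R$. Let $Y$ be its intersection with $Z$. If $Y$ is empty there is nothing to prove. Otherwise let $\zeta^1,\zeta^2,\dots$ be its vertices.

For each $\xi\in\mathbb R^N$, the concave function $\xi'\bar z-\mu\|z\|^2$ attains its minimum over $Y$ at a vertex. Put $\xi$ in $\Omega_j$ if $\zeta^j$ is the first such vertex. These sets are defined by finitely many linear inequalities, and they partition $\mathbb R^N$. For $\xi\in\Omega_j$ and $z\in Y$,

$$\xi'(\bar z-\bar\zeta^j)\ge\mu(\|z\|^2-\|\zeta^j\|^2)=\mu\|z-\zeta^j\|^2+2\mu(J'\zeta^j)'(\bar z-\bar\zeta^j).$$

Set $w^j=-2\mu J'\zeta^j$. Every cost $\bar g\in\Omega_j+w^j$ then satisfies

$$g'(z-\zeta^j)\ge\mu\|z-\zeta^j\|^2\qquad\text{for all }z\in Y.\tag{14}$$

Such a cost has $\zeta^j$ as its unique minimizer over $Y$, so the translated sets are pairwise disjoint. Also $\|w^j\|\le6\mu\kappa R$. By Lemma 3, (14) holds for some $j$ except with probability at most $6\phi\mu\kappa R=3\delta/4$.

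*Step 2: short edges.* Let $\omega$ be a unit vector along an edge of $Z$ shorter than $R/\mathcal N$. Since $\omega=J\bar\omega$, we have $\|\bar\omega\|\ge1/\kappa$. As $g'\omega=\bar g'\bar\omega$, Lemma 3 gives $\Pr[\,|g'\omega|<\rho\,]\le2\phi\kappa\rho$. There are at most $\mathcal N$ such directions. Hence

$$|g'\omega|\ge\rho\quad\text{along every edge shorter than }R/\mathcal N,\tag{15}$$

except with probability at most $2\phi\kappa\rho\mathcal N=\delta/4$.

*Step 3: exactness.* Suppose that (14) and (15) hold and that $z^*$ solves (1) with $\|z^*\|\le R$. Then $z^*$ minimizes the cost over $Y$, so it is the vertex $\zeta^j$ in (14). All points of $Z$ within distance $R$ of $z^*$ lie in $Y$. By convexity $Z^*=\{z^*\}$, and the quadratic part of (8) holds.

Being the unique solution, $z^*$ is a vertex of $Z$. Let $\omega$ be the unit vector leaving $z^*$ along an edge. If that edge is shorter than $R/\mathcal N$, optimality and (15) give $g'\omega\ge\rho$. Otherwise $z^*+(R/\mathcal N)\omega\in Y$, and (14) gives $g'\omega\ge\mu R/\mathcal N=\rho$.

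For any $z\in Z$, the difference $z-z^*$ is a combination $\sum_i\tau_i\omega^i$ of these unit vectors with $\tau_i\ge0$. Therefore

$$g'(z-z^*)\ge\rho\sum_i\tau_i\ge\rho\|z-z^*\|,$$

which completes (8).

Under (13) we have $\chi\ge\mu/\epsilon\ge\mathcal N^{1/T}$, and so

$$\epsilon R\le\mu R\,\mathcal N^{-1/T}=\rho\,\mathcal N^{(T-1)/T}\le\rho\,\chi^{T-1}.$$

Proposition 2(b) now applies. □

With (12) and $T=\lceil\log_2\mathcal N\rceil$, problem (2) has $O((m+k)^2\log(m+n+1))$ unknowns. This count is only logarithmic in $n$, so the benefit of working in the dual space is kept when primal variables are very numerous. The larger parameter also does not come from rescaling. The cost enters (2) with multipliers of at most $T$, the Lipschitz constant of the gradient does not depend on $T$, and the error bound (5) loses only a factor $\sqrt T$.

Some costs must be excluded, whatever $\epsilon$ and $T$ are. For the scalar problem of minimizing $dy$ subject to $-y\ge-1$, with $0<-d<2\epsilon/(T(T+1))$, direct solution of (4) gives $y^T=\frac12-dT(T+1)/(4\epsilon)<1$.

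In the learning problems of the next two sections, every constant in (13) can be bounded in advance.

## 3. 1-Norm SVMs as Multistage Minimization Problems

In this section the rows of $A\in\mathbb R^{m\times n}$ are the training points, the diagonal matrix $D$ holds their labels $\pm1$, and $\nu>0$. The classifier has normal $w=p-q$ and threshold $\gamma$, determined by

$$\min_{p,q,y,\gamma}\ \Theta:=\nu e'y+e'(p+q)\quad\text{s.t.}\quad D(A(p-q)-e\gamma)+y\ge e,\quad p,q,y\ge0.\tag{16}$$

With $z=(p,q,y,\gamma,s)$, the unknowns in (2) are $u^1,\dots,u^T\in\mathbb R^m$, and column $t$ of $W$ is

$$(A'Du^t,\ -A'Du^t,\ u^t,\ -e'Du^t,\ -u^t)-(T+1-t)g.$$

Proposition 2 applies to (16) as it stands. To use Proposition 4, put $\nu_-=\min\{1,\nu\}$ and $\nu_+=\max\{1,\nu\}$. The **$\sigma$-reweighted** problem adds to each cost coefficient, including the zero coefficient of $\gamma$, an independent number uniform on $[-\sigma\nu_-/2,\ \sigma\nu_-/2]$. The points, labels and constraints are unchanged.

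**Proposition 5 (An A Priori Parameter for Classification)** *Let $|A_{ij}|\le1$, let both classes be nonempty, and let $0<\sigma\le1/3$ and $0<\delta<1$. Suppose that*

$$T\ge\log_2\Big[(m+2)\binom{m+n}{n}\Big],\qquad0<\epsilon\le\frac{\delta\,\sigma\min\{\nu,1/\nu\}}{203\,(2n+m+1)\,m^2\sqrt{n+1}}.$$

*With probability at least $1-\delta$, the $\sigma$-reweighted problem (16) has a unique solution, and every minimizer of its $T$-stage penalty function generates that solution. The solution is a vertex of the feasible set of (16), and its value of $\Theta$ is at most $(1+\sigma)/(1-\sigma)$ times the minimum.*

**Proof** At a feasible point put $S=e'(p+q)+e'y$, so that $\nu_-S\le\Theta$. One constraint from each class gives $|\gamma|\le S$. Reweighting therefore changes the objective by at most $\sigma\nu_-S\le\sigma\Theta$. Hence the reweighted problem is solvable, and its solutions satisfy the stated bound on $\Theta$.

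The feasible point with $p=q=0$, $\gamma=0$ and $y=e$ has $\Theta=\nu m$. At a reweighted solution it follows that $\Theta\le2\nu m$ and $S\le2m\nu_+$. Each slack is at most $2S$, and $m\ge2$, so $\|z\|^2\le(2+4m)S^2\le5mS^2$. We may thus use

$$R=2\sqrt5\,m^{3/2}\nu_+,\qquad\phi=\frac{2(2n+m+1)}{\sigma\nu_-},\qquad\kappa^2\le2+m+2mn\le2m(n+1).$$

It remains to count edge directions. Group the nonnegative variables into the $m+n$ pairs $(p_j,q_j)$ and $(y_i,s_i)$. Adding the same number to both members of a pair preserves $Hz=r$. If both members are positive at a relative interior point of an edge, this move is the direction of the edge. That accounts for at most $m+n$ directions.

On any other edge, some member of each pair vanishes identically. Such an edge corresponds bijectively, through $(w,\gamma)$, to a one-dimensional cell of the arrangement of the hyperplanes $w_j=0$ and $D_{ii}(A_iw-\gamma)=1$ in $\mathbb R^{n+1}$, where $A_i$ is row $i$ of $A$. Each such cell lies on a line cut out by $n$ of these hyperplanes. The other $m$ divide that line into at most $m+1$ intervals. The total number of directions is therefore at most

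$$m+n+(m+1)\binom{m+n}n\le(m+2)\binom{m+n}n.$$

Apply Proposition 4, noting that $64\sqrt{10}<203$ and $\nu_-/\nu_+=\min\{\nu,1/\nu\}$. □

Thus $O(\min\{m,n\}\log(m+n))$ stages suffice. A nonlinear classifier is obtained by using $K(A,A')D$ in place of $A$, with $n=m$. Proposition 5 then covers every kernel $K$ bounded by 1 in absolute value, however ill conditioned the kernel matrix is.

## 4. Kernel Function Approximation as a Multistage Minimization Problem

Let $K\in\mathbb R^{m\times m}$ be a kernel matrix and $b\in\mathbb R^m$ a vector of function values. The 1-norm approximation problem of Mangasarian (2006) is

$$\min\ \Theta:=\nu e'(y+\tilde y)+e'(p+q)\quad\text{s.t.}\quad K(p-q)+e\gamma-y+\tilde y=b,\quad p,q,y,\tilde y\ge0.\tag{17}$$

We reweight it as in Section 3.

**Proposition 6 (An A Priori Parameter for Approximation)** *Let $|K_{ij}|\le1$, $b\ne0$, $0<\sigma\le1/3$ and $0<\delta<1$. Suppose that*

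$$T\ge4m,\qquad0<\epsilon\le\frac{\delta\,\sigma\min\{\nu,1/\nu\}}{128\,(4m+1)\,\|b\|_1}.$$

*With probability at least $1-\delta$, the $\sigma$-reweighted problem (17) has a unique solution, and every minimizer of its $T$-stage penalty function generates that solution.*

**Proof** Let $S$ be the sum of the nonnegative variables. At feasible points $|\gamma|\le S+\|b\|_1$, so the reweighted objective is at least $(1-\sigma)\Theta-\frac\sigma2\nu\|b\|_1$. At the feasible point $p=q=0$, $\gamma=0$, $y=(-b)_+$, $\tilde y=b_+$, it is at most $(1+\frac\sigma2)\nu\|b\|_1$.

The reweighted problem is therefore solvable, and its solutions have $\Theta\le2\nu\|b\|_1$. This gives $S\le2\nu_+\|b\|_1$ and $|\gamma|\le3\nu_+\|b\|_1$. Apply Proposition 4 with

$$R=4\nu_+\|b\|_1,\qquad\kappa=1,\qquad\phi=\frac{2(4m+1)}{\sigma\nu_-},\qquad\mathcal N=2^{4m}.\qquad\square$$

## 5. Sharpness of the Parameter Bound

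The following examples show that the factor $\mathcal N^{1/T}$ in (13) reflects the actual behavior of (2).

**Proposition 7 (Few Stages Force a Small Parameter)** *For each integer $L\ge9$ there are constraints of the form (1), with $n=m=L$, $\ell=k=2$ and $\kappa\le\sqrt2$, for which $Z$ is a nonempty polytope with at most $L2^{L-1}$ edges, contained in the ball of radius 3 about the origin, and the following holds. If $(c,d)$ is standard Gaussian, then with probability greater than $1/2$, problem (2) is inexact for all $T$ and $\epsilon$ satisfying*

$$1\le T\le(L-4)/5,\qquad\epsilon\ge12\cdot2^{-(L-4)/T}.\tag{18}$$

**Proof** *Step 1: the polytope.* Put $\vartheta=2\pi/2^L$, $\eta=\vartheta^2/(160L)$ and $o=(1,0)$. For $i=1,\dots,L$, define unit vectors $a^i$ and affine functions $w^i$ of $x\in\mathbb R^L$ by

$$a^i=\big(\sin(2^{i-1}\vartheta),-\cos(2^{i-1}\vartheta)\big),\qquad w^0=\big(\cos\tfrac\vartheta2,\sin\tfrac\vartheta2\big),\qquad w^i=w^{i-1}-\frac{x_i}\eta\,a^i.$$

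The constraints are

$$x_i\ge0,\qquad s_i:=2\eta^2(a^i)'w^{i-1}-\eta x_i\ge0\quad(i=1,\dots,L),\qquad\eta y=\eta(o+w^L).$$

The $i$-th pair of inequalities says that $w^i$ lies between $w^{i-1}$ and its mirror image in the line through the origin at angle $2^{i-1}\vartheta$.

We claim that, under the first $i$ pairs, $w^i$ ranges over the convex hull of the unit vectors at angles $(j+\frac12)\vartheta$, $0\le j<2^i$. Assume this for $i-1$. Those angles lie in $(0,2^{i-1}\vartheta)\subseteq(0,\pi)$, so $(a^i)'w^{i-1}>0$. The range of $w^i$ is convex, contains the previous range and its mirror image, and lies in their convex hull. This proves the claim. In particular, $y-o$ ranges over a regular $2^L$-gon $P$ inscribed in the unit circle.

The variables $x_i$ and $s_i$ never vanish together, and one vanishing variable from every pair determines a single point. An edge is therefore specified by one vanishing variable from each of $L-1$ pairs, which gives at most $L2^{L-1}$ edges.

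All $x_i$ and $s_i$ lie in $[0,2\eta]$. Hence $\|(x,s)\|\le3\sqrt L\,\eta\le1$ and $\|z\|\le3$ on $Z$. Finally, $B=0$ and $|A_{ij}|\le2\eta$, so $\kappa\le\sqrt2$.

*Step 2: near-minimizers on the polygon.* Suppose that $\|\tilde d\|\le M$ and that $w\in P$ minimizes $\tilde d'w$ over $P$ to within $\frac38M\vartheta^2$. The minimum is at most $-\|\tilde d\|\cos(\vartheta/2)\le-\|\tilde d\|(1-\vartheta^2/8)$. Since $\|w\|\le1$,

$$\big\|\,\|\tilde d\|\,w+\tilde d\,\big\|^2\le2\|\tilde d\|\big(\|\tilde d\|+\tilde d'w\big)\le M^2\vartheta^2.\tag{19}$$

*Step 3: the trajectory.* Consider the three independent events

$$\tfrac12\le\|d\|\le3,\qquad|d_2|>\tfrac12\|d\|,\qquad\|c\|\le5\sqrt L.\tag{20}$$

Their probabilities are $e^{-1/8}-e^{-9/2}>0.87$, exactly $2/3$, and at least $24/25$. All three hold with probability greater than $1/2$. Assume that they do, and let $T$ and $\epsilon$ satisfy (18).

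Put $M=\|d\|+4\epsilon$. Every $y^t$, including $y^0=0$, lies in the unit disk about $o$. The coefficient $d^t=d-\epsilon\ddot y^t$ of $y$ in (7) therefore has norm at most $M$. The coefficient of $(x,s)$ has norm at most $\|c\|+4\epsilon\le10\sqrt L\,M$, and $(x,s)$ varies over $Z$ by at most $6\sqrt L\,\eta$. It follows that $y^t-o$ minimizes $(d^t)'w$ over $P$ to within $60L\eta M=\frac38M\vartheta^2$.

Let $\tau$ be a unit vector orthogonal to $d$, and put $\zeta_t=\tau'(y^t-o)$. Then $\tau'd^t=-\epsilon(\zeta_{t+1}-2\zeta_t+\zeta_{t-1})$. Taking the component along $\tau$ in (19) gives

$$|\zeta_{t-1}|\le2|\zeta_t|+|\zeta_{t+1}|+\frac M\epsilon\big(|\zeta_t|+\vartheta\big),\qquad t=1,\dots,T.\tag{21}$$

Suppose that $z^T$ solves (1). The same argument applied to the cost $g$, with $\|d\|$ in place of $M$, gives $|\zeta_{T+1}|=|\zeta_T|\le\vartheta$. Backward induction in (21) then yields

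$$|\zeta_0|\le\vartheta(3+2M/\epsilon)^T\le\vartheta(11+6/\epsilon)^T.$$

By (18), the number $Q=2^{(L-4)/T}$ is at least 32, and $6/\epsilon\le Q/2$. Thus $11+6/\epsilon\le Q$, and

$$|\zeta_0|\le\vartheta\,2^{L-4}=\pi/8<\tfrac12.$$

But $|\zeta_0|=|\tau'o|=|d_2|/\|d\|>\frac12$ by (20). This contradiction shows that (2) is inexact. □

For these examples, take $\delta=1/2$, $R=3$, $\phi=2\sqrt{L+2}$ and $\mathcal N=L2^{L-1}$ in Proposition 4. The bounds (13) and (18) then differ by a factor $O(L^{3/2})$, uniformly in $T\le(L-4)/5$.

The examples also separate the two penalty functions. With probability greater than $1/2$, the function $f_1$ of Mangasarian (2006) is inexact for every $\epsilon\ge192\cdot2^{-L}$. With probability at least $1-\delta$, the function $f_{2L}$ is exact for every $\epsilon\le\delta/(136\sqrt{L+2})$.

## 6. Conclusion and Outlook

Coupling $T$ copies of the dual variables through isotonic regression preserves convexity, differentiability and exact recovery from one unconstrained minimization. For a random cost and a solution of bounded norm, it reduces the influence of the number of edges on the parameter from $\mathcal N$ to $\mathcal N^{1/T}$. This gives a polynomial guarantee on every polyhedron, which the one-stage function provably lacks.

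The price is $T$ times as many unknowns. The explicit guarantee concerns the perturbed cost, while a prescribed cost is covered by Proposition 2. Our lower bound applies to the family (2), and it remains open whether another closed-form penalty can achieve the same parameter with fewer unknowns. We have not run numerical experiments. A natural next step is a generalized Newton method that exploits the pooled blocks of the isotonic regressions.

## References

R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions.* Wiley, 1972.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26:193–205, 2001.

L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations.* American Mathematical Society, 1995.

T. Damm, L. Grüne, M. Stieler, and K. Worthmann. An exponential turnpike theorem for dissipative discrete time optimal control problems. *SIAM Journal on Control and Optimization*, 52:1935–1957, 2014.

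M. C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50:359–366, 1991.

M. P. Friedlander. Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584, 2026.

M. P. Friedlander, S. Kubal, Y. Plan, and M. S. Scott. Average-case thresholds for exact regularization of linear programs. arXiv:2510.13083, 2025.

M. P. Friedlander and P. Tseng. Exact regularization of convex programs. *SIAM Journal on Optimization*, 18:1326–1350, 2007.

A. González-Sanz and M. Nutz. Quantitative convergence of quadratically regularized linear programs. arXiv:2408.04088, version of April 2025.

M. Gugat, M. Schuster, and E. Zuazua. The finite-time turnpike phenomenon for optimal control problems: Stabilization by non-smooth tracking terms. In *Stabilization of Distributed Parameter Systems: Design Methods and Applications*, pages 17–41. Springer, 2021.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

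V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In *Integer Programming and Combinatorial Optimization*. Springer, 2011.

O. L. Mangasarian. Exact 1-norm support vector machines via unconstrained convex differentiable minimization. *Journal of Machine Learning Research*, 7:1517–1530, 2006.

O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. *SIAM Journal on Control and Optimization*, 17:745–752, 1979.

A. Mielke and M. Ortiz. A class of minimum principles for characterizing the trajectories and the relaxation of dissipative systems. *ESAIM: Control, Optimisation and Calculus of Variations*, 14:494–516, 2008.

Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

A. Otemissov and A. Abdikarimova. Solving a linear program via a single unconstrained minimization. Optimization Online, May 2025.

B. T. Polyak and N. V. Tretyakov. An iterative method for linear programming and its economic interpretation. *Ekonomika i Matematicheskie Metody*, 8:740–751, 1972.
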